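\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathbf i}
\newcommand{\out}{p^{\mathrm{out}}_{r,\rho}}
\DeclareMathOperator{\tr}{tr}

\title{\bf The convergence rate of the moment-SOS hierarchy on Sobolev balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case convergence exponent of the outer moment-SOS hierarchy on the unit ball of $H^m(\T^n)$, uniformly in the number of Fourier modes. If the terms of degree at least three of the objective are continuous in a Sobolev norm of order $s<m-n/2$, the exponent is $3\min\{1,(m-s)/n\}$. The quadratic part of the objective is arbitrary and does not enter the error bound. We also show that the exponent $4$, which holds in every fixed dimension, fails on every Sobolev ball, already for a single cubic objective.
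\end{abstract}

\section{Introduction}

The \emph{moment-SOS hierarchy} \cite{las} replaces a polynomial optimization problem (POP) by a sequence of semidefinite programs. Henrion and Rudi \cite{hr} extended it to the unit ball of the Sobolev space $H^m(\T^n)$. Their outer relaxation has an algebraic degree $r$ and a harmonic degree $\rho$, and their Theorems 1 and 2 state that its value $\out$ converges to the optimal value $p^*$. These theorems give no rate. Their Proposition 7, based on \cite{br}, states a moment error of order $(2\rho+1)^n/r^2$, which deteriorates as Fourier modes are added.

In fixed dimension, the rate is now known. The bounds $O(r^{-2})$ on the sphere \cite{ff} and the ball \cite{slot} have been improved to the optimal $O(r^{-4})$, announced with formal certificates in \cite[Theorem 2.19]{bgh}. The constants depend on the dimension. Dimension-free guarantees exist for objectives of bounded Hilbert--Schmidt norm \cite{bks14}, and the related Hilbert--Schmidt de Finetti theorem of \cite{jwx} has rate $O(r^{-1/2})$. None of these results identifies the rate on a Sobolev ball.

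This paper identifies it. Let $p^*_\rho$ be the minimum over trigonometric polynomials of degree at most $\rho$ in the ball. Let $[p]$ measure the terms of $p$ of degree at least three in a Sobolev norm of order $s$, and assume $\alpha:=(m-s)/n>1/2$. Theorem \ref{thm:upper} shows that, with $C$ independent of $\rho$,
\[
0\le p^*_\rho-\out\le C\,[p]\cdot
\begin{cases}
r^{-3\alpha},&\alpha<1,\\
r^{-3}\log^3r,&\alpha=1,\\
r^{-3},&\alpha>1.
\end{cases}
\]
Theorem \ref{thm:alg} deduces an error bound for POPs with infinitely many harmonics, with no relation imposed between $r$ and $\rho$. Theorem \ref{thm:lower} shows that the displayed bound is optimal, up to a constant if $\alpha>1$ and up to logarithms otherwise. It also provides one fixed cubic objective whose exponent is at most $\min\{3\alpha,12\alpha/(3\alpha+1)\}<4$.

The upper bound combines polynomial kernels \cite{ff} and reweighting \cite{bks14,bks17} with a localized, dimension-free form of the S-lemma (Proposition \ref{prop:round}), which is the main new ingredient. The lower bound rescales hard cubic forms near a zero, in the spirit of Stengle \cite{ste}. The hardness of random cubic forms is only a tool here, and we claim no novelty for it; see \cite{pr,kwb} for related results. We prove the version we need by approximating smoothed positive semidefinite matrix functions by squares. This approach goes back to \cite{lrs}. On the Boolean cube it appears in \cite[Theorem 3.4]{bi}; see also \cite{kl}.

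Sections \ref{sec:poly} and \ref{sec:fourier} fix the setting. Section \ref{sec:approx} studies the feasible points of the relaxation. Section \ref{sec:pop} proves the upper bounds, Section \ref{sec:sharp} proves the lower bounds, and Section \ref{sec:conclu} lists what remains open.

\section{Sobolev polynomials}\label{sec:poly}

Functions on the torus $\T^n$ are real valued, with Fourier coefficients $c_a$, $a\in\Z^n$. We write $|\cdot|$ for Euclidean norms, including the Frobenius norm of matrices and tensors. For real $s\ge0$ and $q\ge2$ let
\[
\|f\|_{s,q}:=\Big\|\sum_{a}(1+|a|^2)^{s/2}c_ae^{2\pi\ii\langle a,x\rangle}\Big\|_{L^q(\T^n)} .
\]
Let $B$ be the unit ball of $H^m(\T^n)$ for the norm $\|\cdot\|_{m,2}$. We fix $d\ge3$, $q<\infty$ and $s<m-n/2$, and put
\[
\alpha:=\frac{m-s}{n}>\frac12,\qquad \delta_r:=\frac1r\sum_{j=1}^rj^{-\alpha}.
\]
Thus $\max\{r^{-1},r^{-\alpha}\}\le\delta_r\le1$, and $\delta_r$ has order $r^{-\alpha}$, $r^{-1}\log r$ or $r^{-1}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Positive constants $C,c$ depend only on $n,m,s,q,d$ and may change between occurrences.

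A \emph{polynomial} is a map $p(f)=\sum_{k=0}^dA_k(f,\dots,f)$, where $A_k$ is a continuous symmetric $k$-linear form on $H^m(\T^n)$. Let $\|A_k\|\in[0,\infty]$ be the supremum of $|A_k(f_1,\dots,f_k)|$ over $\|f_i\|_{s,q}\le1$, and define
\[
\|p\|_{s,q}:=\sum_{k=0}^d\|A_k\|,\qquad [p]_{s,q}:=\sum_{k=3}^d\|A_k\|,\qquad p^*:=\inf_{f\in B}p(f).
\]
The first two quantities are non-increasing in $q$. The relaxations below are exact for quadratic objectives, so it is natural to measure their error by $[p]_{s,q}$.

\section{Fourier embedding}\label{sec:fourier}

Enumerate $\Z^n$ as $a_1,a_2,\dots$ by non-decreasing maximum norm. The functions $\varphi_j(x):=\cos2\pi\langle a_j,x\rangle+\sin2\pi\langle a_j,x\rangle$ form an orthonormal basis of $L^2(\T^n)$. Writing $f=\sum_j(1+|a_j|^2)^{-m/2}u_j\varphi_j$ identifies $B$ with the ball $|u|\le1$ of $\ell_2$, and
\begin{equation}\label{eq:norm}
\|u\|:=\|f\|_{s,q}=\Big(\int_{\T^n}|\langle h_x,u\rangle|^qdx\Big)^{1/q},\qquad h_x:=(\omega_j\varphi_j(x))_j,
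\end{equation}
where $\omega_j:=(1+|a_j|^2)^{(s-m)/2}\asymp j^{-\alpha}$. Since $\alpha>1/2$, we have $\|u\|\le C|u|$. Let $\Pi_M$ be the projection onto the first $M$ coordinates.

Harmonic degree $\rho$ corresponds to the first $N=(2\rho+1)^n$ coordinates. In these variables, let $Q_{r,\rho}$ be the cone of polynomials $\sigma_0+\sigma_1(1-|u|^2)$, where $\sigma_0,\sigma_1$ are sums of squares (SOS) of degree at most $2r$ and $2r-2$. Let $\mathcal L_{r,\rho}$ be the compact set of linear functionals $\ell$ on polynomials of degree at most $2r$ with $\ell(1)=1$ and $\ell\ge0$ on $Q_{r,\rho}$. The truncated problem and the outer relaxation of \cite{hr}, normalized to unit mass, are
\[
p^*_\rho:=\min_{|u|\le1}p(\Pi_Nu),\qquad \out:=\min_{\ell\in\mathcal L_{r,\rho}}\ell(p\circ\Pi_N)\le p^*_\rho .
\]

Until the end of Section \ref{sec:approx}, $q$ is an even integer with $q\ge\max\{6,d\}$. For a matrix $\Gamma\succeq0$, let $\Theta(\Gamma)$ be the $L^{q/2}$ norm of $x\mapsto h_x^T\Gamma h_x$. The map $\Theta$ is monotone and sublinear, and $\Theta(zz^T)=\|z\|^2$. If $\epsilon_i$ are independent copies of a fixed symmetric random variable with finite moments, Khintchine's inequality at each $x$ gives
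\begin{equation}\label{eq:khin}
\E\Big\|\sum_i\epsilon_iv_i\Big\|^q\le C\,\Theta\Big(\sum_iv_iv_i^T\Big)^{q/2},
\qquad
\E\|(t_j\epsilon_j)_j\|^q\le C\Big(\sum_j\omega_j^2t_j^2\Big)^{q/2}.
\end{equation}

\begin{proposition}\label{prop:hs}
Let $\ell\in\mathcal L_{r,\rho}$, let $A$ be a $k$-linear form with $k\le d\le r$, and write $A(u):=A(u,\dots,u)$. For $1\le M\le N$,
\[
|\ell(A(\Pi_Mu))|\le C\|A\|,\qquad |\ell(A(u)-A(\Pi_Mu))|\le C\|A\|M^{1/2-\alpha}.
\]
\end{proposition}

\begin{proof}
View $A$ as a tensor on $\R^N$. The polynomial $|A|^2|u|^{2k}-A(u)^2$ is SOS and $1-|u|^{2k}\in Q_{r,\rho}$, so $|\ell(A(u))|\le|A|$. Also $|A|^2=\E A(\epsilon^1,\dots,\epsilon^k)^2$ for independent vectors of random signs. Apply this to the truncated tensor and to the difference, which is a telescoping sum of $k$ terms. By \eqref{eq:khin}, $\E\|\epsilon\|^2$ and $\E\|\Pi_M\epsilon\|^2$ are at most $C$, and $\E\|\epsilon-\Pi_M\epsilon\|^2\le CM^{1-2\alpha}$.
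\end{proof}

\section{Outer approximations of the Sobolev moment cone}\label{sec:approx}

A \emph{pseudo-measure of order $r$} is a linear functional on polynomials of degree at most $2r$ on $\R^{N+1}$ which maps $1$ to $1$, is non-negative on squares, and vanishes on multiples of $1-|u|^2$. Every $\ell\in\mathcal L_{r,\rho}$ extends to one. Indeed, add a variable $u_0$, reduce a polynomial modulo $u_0^2=1-\sum_{j\ge1}u_j^2$ to the form $F_0+u_0F_1$, and assign it the value $\ell(F_0)$. We freely use the Cauchy--Schwarz inequality for pseudo-measures.

\subsection{Rounding}

The moments of degree at most two of a pseudo-measure are those of a measure on the sphere. This is the dual form of the S-lemma \cite{sz}. We show that the measure can be chosen as concentrated as the pseudo-measure. In the next statement, $\|\cdot\|$ and $\Theta$ may be defined by any continuous family $h_x\in\R^{N+1}$.

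\begin{proposition}\label{prop:round}
Let $\ell$ be a pseudo-measure of order $q$, let $y\in\R^{N+1}$, and put $\Delta:=\ell(\|u-y\|^q)^{1/q}$. There is a probability measure $\mu$ on the unit sphere which agrees with $\ell$ on polynomials of degree at most two and satisfies
\[
\int\|u-y\|^3d\mu(u)\le C\Delta^3 ,
\]
where $C$ depends only on $q$.
\end{proposition}

\begin{proof}
Put $\bar u:=\ell(u)$, $z:=u-\bar u$, $\Gamma:=\ell(zz^T)$, $\gamma:=\tr\Gamma=1-|\bar u|^2$ and $\sigma:=\ell(|z|^4)^{1/2}$. On the sphere $|z|^2=\gamma-2\langle\bar u,z\rangle$, whence
\begin{equation}\label{eq:sigma}
\sigma^2=\gamma^2+4\bar u^T\Gamma\bar u,\qquad \xi:=\ell(|z|^2z)=-2\Gamma\bar u .
\end{equation}
By duality, $\Theta(\Gamma')=\max_{S\in\mathcal S}\tr S\Gamma'$ for $\Gamma'\succeq0$. Here $\mathcal S$ is the compact convex set of matrices $\int\nu(x)h_xh_x^Tdx$ with $\nu\ge0$ in the unit ball of $L^{q/(q-2)}$. Non-negative univariate polynomials are SOS, so every affine function $a$ satisfies $|\ell(a)|^q\le\ell(a^q)$ and $\ell((a-\ell(a))^4)\le16\ell(a^q)^{4/q}$. Taking $a=\langle h_x,u-y\rangle$ and using the inequalities of Minkowski and H\"older, we get
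\begin{equation}\label{eq:mom}
\|\bar u-y\|\le\Delta,\qquad \Theta(\Gamma)\le\max_{S\in\mathcal S}\ell((z^TSz)^2)^{1/2}\le4\Delta^2 .
\end{equation}
If $\gamma=0$, take the Dirac measure at $\bar u$. Assume $\gamma>0$.

\emph{Step 1: a measure from a splitting of $\Gamma$.} Suppose $\Gamma=\Gamma_1+\Gamma_2$ with $\Gamma_i\succeq0$, $\Gamma_2\bar u=0$ and $b:=\tr\Gamma_1>0$. Random signs in eigenbases give independent centered vectors $v_i$ with covariance $\Gamma_i$ and $|v_i|^2=\tr\Gamma_i$. Then $|\bar u+v_2|^2=1-b$. Hence $U:=\bar u+v_2+\theta v_1$ lies on the sphere when
\[
\theta^2+2\beta\theta=1,\qquad \beta:=\langle\bar u+v_2,v_1\rangle/b .
\]
The two roots have opposite signs. Given $v_1,v_2$, choose $\theta$ among them with mean zero. Its conditional second moment is then $1$, so $U$ has mean $\bar u$ and covariance $\Gamma$. Its conditional third absolute moment is at most $\max|\theta|\le1+2|\beta|$. Moreover $b^2\E\beta^2=\bar u^T\Gamma_1\bar u+\tr\Gamma_1\Gamma_2\le\sigma^2$. By \eqref{eq:khin} and Cauchy--Schwarz,
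\begin{equation}\label{eq:split}
\E\|U-\bar u\|^3\le C\,\Theta(\Gamma)^{3/2}+C\,\Theta(\Gamma_1)^{3/2}\frac{\sigma}{\tr\Gamma_1}.
\end{equation}
If $\sigma\le2\gamma$ or $\Delta=0$, the choice $\Gamma_1=\Gamma$ finishes the proof. Otherwise rescale $h_x$ so that $4\Delta^2=1$. It remains to find a splitting for which the last term of \eqref{eq:split} is bounded.

\emph{Step 2: choice of a scale.} For $\kappa\ge0$ let
\[
\lambda(\kappa):=\max_{0\preceq\Gamma'\preceq\Gamma}\big(\tr\Gamma'-\kappa\,\Theta(\Gamma')\big).
\]
This function is continuous, and $\lambda(\kappa)\le\lambda(0)=\gamma<\sigma$. So there is $\kappa\in(0,\sigma)$ with $\lambda:=\lambda(\kappa)=\kappa^3/\sigma^2$. A maximizer has $\tr\Gamma'\ge\lambda$ and $\kappa\Theta(\Gamma')\le\tr\Gamma'$. Scaling it down gives
\begin{equation}\label{eq:gp}
0\preceq\Gamma'\preceq\Gamma,\qquad \tr\Gamma'=\kappa^3/\sigma^2,\qquad\Theta(\Gamma')\le\kappa^2/\sigma^2 .
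\end{equation}

\emph{Step 3: $\|\xi\|\le4\kappa$.} By the minimax theorem, there is $S\in\mathcal S$ such that $\lambda$ is the maximum of $\tr(I-\kappa S)X$ over $0\preceq X\preceq\Gamma$. The dual of this semidefinite program is strictly feasible. Hence there is $P\succeq0$ with $G:=\kappa S+P\succeq I$ and $\tr P\Gamma\le2\lambda$. Write $z=z'+z''$ with $z':=\kappa G^{-1}Sz$ and $z'':=G^{-1}Pz$. If $0\preceq X\preceq G$, then $XG^{-2}X\preceq XG^{-1}X\preceq X$. Therefore
\[
|z'|^2\le\kappa z^TSz,\qquad |z''|^2\le z^TPz .
\]
We may assume $\|\xi\|>0$. Choose $S'\in\mathcal S$ with $\xi^TS'\xi=\|\xi\|^2$ and put $a:=\xi^TS'z/\|\xi\|$, so that $a^2\le z^TS'z$. For quadratic forms $0\le F_1\le F_2$, the product $(F_2-F_1)(F_2+F_1)$ is SOS. Thus \eqref{eq:mom} gives $\ell(a^4)\le1$ and $\ell(|z'|^4)\le\kappa^2$. Also $\ell(|z''|^2)\le2\lambda$. By Cauchy--Schwarz,
\[
\|\xi\|=\ell(a|z|^2)=\ell(a|z'|^2)+\ell(a\langle z+z',z''\rangle)
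\le\kappa+(\sqrt\sigma+\sqrt\kappa)\sqrt{2\lambda}\le4\kappa ,
\]
since $\kappa\lambda\le\sigma\lambda\le\kappa^2$.

\emph{Step 4: the splitting.} Put $w:=\Gamma\bar u/(\bar u^T\Gamma\bar u)^{1/2}$. By \eqref{eq:sigma} and $\sigma>2\gamma$, we have $\|w\|\le2\|\xi\|/\sigma\le8\kappa/\sigma$. The matrix $J:=I-w\bar u^T/\langle\bar u,w\rangle$ satisfies
\[
J^T\bar u=0,\qquad J\Gamma J^T=\Gamma-ww^T,\qquad (I-J)\Gamma'(I-J)^T\preceq ww^T .
\]
So $\Gamma_1:=ww^T+J\Gamma'J^T$ and $\Gamma_2:=J(\Gamma-\Gamma')J^T$ form a splitting as in Step 1, and $\frac12\Gamma'\preceq\Gamma_1\preceq3ww^T+2\Gamma'$. By \eqref{eq:gp}, $\tr\Gamma_1\ge\kappa^3/(2\sigma^2)$ and $\Theta(\Gamma_1)\le194\kappa^2/\sigma^2$. The last term of \eqref{eq:split} is therefore bounded.
\end{proof}

\subsection{Localization}

We next cut a pseudo-measure into pieces of size $\delta_r$. The weights are polynomials which imitate a noisy observation $y=u+\zeta$ of the first $M$ coordinates. Fix an integer $K\ge6/(2\alpha-1)$ and put $\bar r:=\lfloor r/4\rfloor$.

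\begin{proposition}\label{prop:kernel}
Let $r\ge C$ and $M\le\min\{N,r^K\}$. There are polynomials $\chi_y$ of degree at most $\bar r$ in $u=(u_1,\dots,u_M)$, whose coefficients are Schwartz functions of $y\in\R^M$, and a random vector $\zeta\in\R^M$ with $\E\|\zeta\|^q\le C\delta_r^q$, such that the following holds for every pseudo-measure $\ell$ of order $r$.
\begin{enumerate}
\item[(a)] If $F$ is a sum of squares of affine functions on $\R^{N+1}$, then $\int\ell(\chi_y^2F)\,dy\le(1+2^{-\bar r})\ell(F)$.
\item[(b)] If $F(u,y)$ is a monomial of degree at most $q$ on $\R^M\times\R^M$, then
\[
\Big|\int\ell\big(\chi_y^2F(\cdot,y)\big)dy-\ell\big(\E F(u,u+\zeta)\big)\Big|\le r^C2^{-\bar r}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\eta:=1/100$. Put $b_j^2:=\eta^2rj^{-\alpha}/\delta_r$ for $j\le r$ and $b_j^2:=\eta^2r$ for $j>r$. Fix a real even function $\phi$ of unit $L^2(\R)$ norm whose Fourier transform is smooth and supported in $[-1,1]$; the transform is unitary, with kernel $e^{-\ii\xi y}$. Let $\psi(y):=\prod_{j\le M}b_j^{1/2}\phi(b_jy_j)$, and let $\zeta$ have density $\psi^2$. The bound on $\zeta$ follows from \eqref{eq:khin}, because
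\[
\sum_j\frac{\omega_j^2}{b_j^2}\le C\delta_r^2+\frac Cr\sum_{j>r}j^{-2\alpha}\le C\delta_r^2 .
\]

Let $\xi$ have density $\hat\psi^2$. Its coordinates are independent and symmetric, with $|\xi_j|\le b_j$. Put $D_l(u):=\E\langle\xi,u\rangle^l$. It vanishes for odd $l$ and is SOS for even $l$. We claim that
\begin{equation}\label{eq:D}
(2\eta r)^{2i}|u|^{2i}-D_{2i}(u)\ \text{ is SOS for } i\le r .
\end{equation}
Split $\xi=\xi'+\xi''$ into the coordinates $j\le r$ and $j>r$. Since $|\xi'|\le\eta r$, the polynomial $(\eta r)^{2i}|u|^{2i}-\E\langle\xi',u\rangle^{2i}$ is SOS. The same holds for $\xi''$. Indeed, $\E\langle\xi'',u\rangle^{2i}$ contains only squared monomials, its coefficients are dominated by those of the Gaussian moment $(2i-1)!!(\eta^2r)^i|u|^{2i}$, and $(2i-1)!!\le r^i$. The claim follows since the binary form $2^{2i-1}(a^{2i}+b^{2i})-(a+b)^{2i}$ is SOS. We also note that
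\begin{equation}\label{eq:tail}
\sum_{i+j>\bar r}\frac{(2\eta r)^{i+j}}{i!\,j!}=\sum_{l>\bar r}\frac{(4\eta r)^l}{l!}\le\sum_{l>\bar r}(16e\eta)^l\le2^{-\bar r}.
\end{equation}

Let $\chi_y$ be the Taylor polynomial of degree $\bar r$ of $u\mapsto\psi(y-u)$ at $0$. For a multi-index $\gamma$ of length $|\gamma|\le q$,
\[
\int\chi_y^2\,y^\gamma dy=\sum_{i,j\le\bar r}I_{ij},\qquad
I_{ij}:=\frac1{i!\,j!}\int\big((-u\cdot\nabla)^i\psi\big)\,y^\gamma\big((-u\cdot\nabla)^j\psi\big)\,dy .
\]
The terms with $i+j\le\bar r$ form the Taylor polynomial of $\int\psi(y-u)^2y^\gamma dy=\E(u+\zeta)^\gamma$. As $\bar r\ge q$, their sum is exactly $\E(u+\zeta)^\gamma$.

For $\gamma=0$, Plancherel's formula gives $I_{ij}=\pm D_{i+j}/(i!j!)$. So (a) follows from \eqref{eq:D} and \eqref{eq:tail}.

For (b), let $F=u^\beta y^\gamma$ and $i+j>\bar r$. By the formulas of Plancherel and Leibniz, $i!j!\,u^\beta I_{ij}$ is a linear combination of the polynomials
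\[
u^{\beta+\gamma'}\int\langle\xi,u\rangle^{l}\,\hat\psi\,\partial^{\gamma-\gamma'}\hat\psi\,d\xi,\qquad\gamma'\le\gamma,\quad l=i+j-|\gamma'|,
\]
with coefficients of total modulus at most $r^C$. By Cauchy--Schwarz, the value of $\ell$ on such a polynomial has modulus at most
\[
\ell(u^{2\beta+2\gamma'})^{1/2}\,\ell(D_{2l})^{1/2}\,\|\partial^{\gamma-\gamma'}\hat\psi\|_{L^2}\le r^C(2\eta r)^{i+j}.
\]
Here we used \eqref{eq:D}, $2\eta r\ge1$, and the fact that all $b_j$ are at least $r^{-C}$. Summing with \eqref{eq:tail} proves (b).
\end{proof}

\section{Solving Sobolev POPs}\label{sec:pop}

\subsection{Harmonic Sobolev POP}

A polynomial is \emph{harmonic} if it involves finitely many Fourier coefficients. Then $p^*_\rho=p^*$ as soon as $\rho$ reaches its harmonic degree. The following bound applies to these polynomials and to the truncations of all others.

\begin{theorem}\label{thm:upper}
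For every polynomial $p$ with $[p]_{s,q}<\infty$, every $r\ge d$ and every $\rho\ge0$,
\[
0\le p^*_\rho-\out\le C\,[p]_{s,q}\,\delta_r^3 .
\]
\end{theorem}

\begin{proof}
We may increase $q$ to an even integer $q\ge\max\{6,d\}$. By homogeneity it suffices to prove the bound $C\delta_r^3$ when $[p]_{s,q}\le1$. On $\R^N$ write $p=p_2+g$, where $p_2$ collects the terms of degree at most two.

Let $M:=\min\{N,r^K\}$. By Proposition \ref{prop:hs}, which also applies to point evaluations, replacing $g$ by $g\circ\Pi_M$ changes $p^*_\rho$ and $\out$ by at most $Cr^{-3}$. We make this replacement. From now on, the arguments of $\|\cdot\|$ and of $A_k$, $k\ge3$, are projected by $\Pi_M$.

Add a constant so that the minimum of $p_2$ on the unit ball is $0$. By the S-lemma \cite{sz}, $p_2$ is a sum of squares of affine functions plus a non-negative multiple of $1-|u|^2$. Let $\ell$ be optimal, extended to a pseudo-measure; the last term then becomes a multiple of $u_0^2$. Proposition \ref{prop:hs} gives
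\begin{equation}\label{eq:crude}
|p^*_\rho|+|\ell(g)|\le C,\qquad0\le\ell(p_2)\le p^*_\rho-\ell(g)\le C .
\end{equation}
This proves the theorem for bounded $r$, so let $r$ be large.

For $y\in\R^M$, the remainder of the second order Taylor expansion of $g$ at $y$ is
\[
R_y(u):=\sum_{3\le j\le k\le d}\binom kjA_k\big((u-y)^{j},y^{k-j}\big),
\]
where exponents denote repeated arguments. The polynomial $p-R_y$ is quadratic, and on the sphere $|R_y(u)|\le C(1+\|y\|)^{d-3}\|u-y\|^3$.

Suppose $\ell(\chi_y^2)>0$. Then $\ell_y:=\ell(\chi_y^2\,\cdot)/\ell(\chi_y^2)$ is a pseudo-measure of order $q$. Let $\mu$ and $\Delta$ be given by Proposition \ref{prop:round} for $\ell_y$ and $y$. Since $\mu$ lives on the sphere, $\|y\|\le C(1+\Delta)$. Hence
\[
p^*_\rho\le\int p\,d\mu\le\ell_y(p-R_y)+C(\Delta^3+\Delta^d)\le\ell_y(p-R_y)+C_1\delta_r^3(1+\delta_r^{-q}\Delta^q).
\]
In other words, $\ell\big(\chi_y^2(p_2+F(\cdot,y))\big)\ge0$, where
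\[
F(u,y):=g(u)-R_y(u)-p^*_\rho+C_1\delta_r^3\big(1+\delta_r^{-q}\|u-y\|^q\big).
\]
By Cauchy--Schwarz, this inequality also holds when $\ell(\chi_y^2)=0$.

The polynomial $F$ has degree at most $q$ in $2M$ variables, and the moduli of its coefficients sum to at most $r^C$. Integrating over $y$ and using Proposition \ref{prop:kernel} and \eqref{eq:crude}, we obtain
\[
0\le\ell(p)-p^*_\rho-\E\,\ell\big(R_{u+\zeta}(u)\big)+C\delta_r^3+r^C2^{-\bar r}.
\]
Finally, $R_{u+\zeta}(u)$ is a combination, with bounded coefficients, of the terms $A_k(\zeta^j,u^{k-j})$ with $j\ge3$. By Proposition \ref{prop:hs}, each contributes at most $C\E\|\zeta\|^j\le C\delta_r^3$.
\end{proof}

The theorem removes the factor $(2\rho+1)^n$ from \cite[Proposition 7]{hr}. Let $\mathcal A$ be a set of distinct monomials $c^{\mathbf a}$ in the Fourier coefficients, of degree at most $d$ and harmonic degree at most $\rho$.

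\begin{proposition}
Let $m>n/2$, $r\ge d$, and define $\delta_r$ with $\alpha=m/n$. The Euclidean Hausdorff distance between $\{(\ell(c^{\mathbf a}))_{\mathcal A}:\ell\in\mathcal L_{r,\rho}\}$ and the set of $\mathcal A$-moment vectors of probability measures on $B$ is at most $C\delta_r^3$.
\end{proposition}

\begin{proof}
Both sets are compact and convex, so the distance is the largest difference of their support functions. A unit vector $(\lambda_{\mathbf a})$ corresponds to the harmonic polynomial $p=\mathrm{Re}\sum\bar\lambda_{\mathbf a}c^{\mathbf a}$, and $[p]_{0,2}\le d$ by Cauchy--Schwarz. Apply Theorem \ref{thm:upper}.
\end{proof}

\subsection{Algebraic Sobolev POP}

\begin{theorem}\label{thm:alg}
If $[p]_{s,q}<\infty$, then $\out\to p^*$ as $\min\{r,\rho\}\to\infty$. If moreover $\|p\|_{s,q}<\infty$, then for all $r\ge d$ and $\rho\ge1$,
\[
-C\|p\|_{s,q}\,\rho^{-(m-s-n/2+n/q)}\le p^*-\out\le C[p]_{s,q}\,\delta_r^3 .
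\]
\end{theorem}

\begin{proof}
Continuity of $p$ on $H^m(\T^n)$ gives $p^*_\rho\downarrow p^*$. For $u\in B$, the tail $u-\Pi_Nu$ has $\|\cdot\|_{s,2}$ norm at most $CN^{-\alpha}$ and $\|\cdot\|_{s,\infty}$ norm at most $CN^{1/2-\alpha}$. By H\"older's inequality, $p^*_\rho-p^*\le C\|p\|_{s,q}N^{-\alpha+1/2-1/q}$. Combine this with Theorem \ref{thm:upper}.
\end{proof}

The algebraic POPs of \cite{hr} have objective $L(P(f,D^{a_1}f,\dots,D^{a_l}f))$. Here $P$ is a polynomial whose coefficients are bounded functions, $L$ is a bounded functional on $L^\infty(\T^n)$, and the derivatives have order at most $s_0$. Suppose $m>s_0+n/2$. By the Sobolev embedding, $\|p\|_{s,q}<\infty$ for $s_0<s<m-n/2$ and $q>n/(s-s_0)$. The rate in $r$ is thus $O(r^{-3})$ if $m-s_0>n$, and $O(r^{-3(m-s_0)/n+\varepsilon})$ for every $\varepsilon>0$ otherwise. If $L$ is integration against a bounded density, one can take $s=s_0$ and $q=d$.

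\subsubsection{Example}

Let $n=1$ and $p(f)=\int_{\T}\big(V(x)f^{(m)}(x)^2+(f(x)^2-1)^2\big)dx$, with $V$ bounded and of arbitrary sign. This objective involves derivatives of top order, so it lies outside the range $m\ge s_0+n/2+1$ of \cite[Proposition 10]{hr}. Yet $[p]_{0,4}=1$. Hence $p^*_\rho-\out$ is $O(r^{-3}\log^3r)$ for $m=1$ and $O(r^{-3})$ for $m\ge2$, uniformly in $\rho$ and $V$.

\section{Sharpness}\label{sec:sharp}

In this section $N$ is a free dimension parameter and $x$ is a vector of $\R^N$. The constants in Propositions \ref{prop:heat}, \ref{prop:cubic} and \ref{prop:gadget} are absolute.

\subsection{Smoothing positive matrix functions}

Consider matrix-valued functions on a Euclidean space, and let $P_tG(T):=\E G(T+\sqrt tZ)$ with $Z$ standard Gaussian. Write $\langle U\rangle:=U^TU$, and let $\nabla^jU$ stack vertically all ordered partial derivatives of order $j$. Parseval's identity for Hermite polynomials reads
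\begin{equation}\label{eq:parseval}
P_t\langle U\rangle=\sum_{j\ge0}\frac{t^j}{j!}\langle\nabla^jP_tU\rangle .
\end{equation}
Fix the number of columns. Let $\mathcal G$ be the set of measurable functions with $0\preceq G\preceq I$. Let $\mathcal U_\tau$ be the set of smooth $U$, with any number of rows, such that $\sum_j\frac{\tau^j}{j!}\langle\nabla^jU\rangle\preceq I$ everywhere. By \eqref{eq:parseval} and the binomial formula, $P_\tau\mathcal G\subset\mathcal U_\tau$ and $P_\sigma\mathcal U_\tau\subset\mathcal U_{\sigma+\tau}$.

\begin{proposition}\label{prop:heat}
Let $\Lambda(G)$ be a linear function of finitely many derivatives of $G$ at $0$. Let $S\ge1$ and $D\geq 0$. Suppose that
\begin{enumerate}
\item[(i)] $-\Lambda(P_1G)\le2e^S$ for all $G\in\mathcal G$;
\item[(ii)] $-\Lambda(\langle U\rangle)\le e^S2^{-D}$ for all $U\in\mathcal U_1$;
\item[(iii)] $-\Lambda(P_{14}G)\ge1/2$ for some $G\in\mathcal G$.
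\end{enumerate}
Then $D\le CS\log^3(2S)$.
\end{proposition}

\begin{proof}
We first show that for $U\in\mathcal U_\tau$, $\eta:=\tau/\sigma<1$ and any integer $j\ge0$,
\begin{equation}\label{eq:double}
P_\sigma\langle U\rangle=(1-\eta)^{-j}\langle V\rangle+(1+\eta)^{-j-1}G\quad\text{with }V\in\mathcal U_{2\tau},\ G\in\mathcal G .
\end{equation}
Put $H_l:=\langle\nabla^lP_\sigma U\rangle$, so that $\sum_l(\sigma+\tau)^lH_l/l!\preceq I$. In \eqref{eq:parseval}, the terms of index $l>j$ sum to at most $(1+\eta)^{-j-1}I$. The others sum to $\langle V'\rangle$, where $V'$ stacks the matrices $(\sigma^l/l!)^{1/2}\nabla^lP_\sigma U$ for $l\le j$. Then \eqref{eq:double} follows from
\[
\sum_i\frac{(2\tau)^i}{i!}\langle\nabla^iV'\rangle\preceq(1-\eta)^{-j}\sum_{i,l}\frac{(2\tau)^i(\sigma-\tau)^l}{i!\,l!}H_{i+l}\preceq(1-\eta)^{-j}I .
\]

For $t\in[1,14]$ define
\[
\nu(t):=\sup_{G\in\mathcal G}-\Lambda(P_tG),\qquad\nu_i(t):=\sup_{U\in\mathcal U_{2^{-i}}}-\Lambda(P_t\langle U\rangle).
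\]
By (i), $0\le\nu_i\le\nu\le2e^S$. By (ii) and translation invariance of $\mathcal U_1$, $\nu_0\le e^S2^{-D}$. Choose $J=2^k$ with $S+2\le J\le2S+4$. Let $\mu$ be the least multiple of $e^{-Jt}$ which dominates $\nu$ on $[1,14]$. By (iii), $\mu\ge1/2$. Pick $t$ with $\nu(t)\ge0.9\mu(t)$. Then $t>13$, since $\nu/\mu\le4e^{S-J}<0.9$ on $[1,13]$.

Put $\eta_i:=(i+1)^{-2}$ and $\sigma_i:=2^{-i}/\eta_i$, so that $\sum_{i\ge1}\sigma_i=11$ and $\prod_{i\ge1}(1-\eta_i)=1/2$. Set $t_k:=t-1/J$ and $t_{i-1}:=t_i-\sigma_i$. All these times lie in $[1,14]$. Let $z_i:=\nu_i(t_i)/\mu(t_i)\le1$. Note that $z_0\le2e^S2^{-D}$.

For $G\in\mathcal G$, the function $F:=P_{1/J}G$ lies in $\mathcal U_{1/J}$, and $0\preceq F-F^2\preceq I/4$. Hence $\nu(t)\le\nu_k(t_k)+\nu(t_k)/4$. This gives $0.9\le e(z_k+1/4)$, so $z_k\ge e^{-3}$.

By \eqref{eq:double}, for every $j\ge0$,
\[
z_i\le e^{J\sigma_i}\big((1-\eta_i)^{-j}z_{i-1}+(1+\eta_i)^{-j-1}\big).
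\]
In particular all $z_i$ are positive. Put $b:=(1+\eta_i)/(1-\eta_i)$ and write $1+\eta_i=b^\vartheta$. The bounds $\log(1+\eta)\ge\eta/(1+\eta)$ and $-\log(1-\eta)\le\eta/(1-\eta)$ give $\vartheta\ge(1-\eta_i)/2$. Choosing $j$ with $b^j\le1/z_{i-1}<b^{j+1}$, we get $z_i\le2e^{J\sigma_i}z_{i-1}^{(1-\eta_i)/2}$. So $w_i:=2^i\log(1/z_i)$ satisfies $w_i\ge(1-\eta_i)w_{i-1}-J(i+1)^2-2^i$. Iterating,
\[
3J\ge w_k\ge\tfrac12\big((D-1)\log2-S\big)-J(k+1)^3-2J .\qedhere
\]
\end{proof}

\subsection{Hard cubic forms}

For $T\in\R^{N^3}$ write $T(x):=\langle T,x^{\otimes3}\rangle$ and $\|T\|_\vee:=\max_{|x|=1}|T(x)|$.

\begin{proposition}\label{prop:cubic}
Let $N$ be large. Let $v$ be a continuous map from the unit sphere of $\R^N$ to a finite-dimensional Euclidean unit ball, and let $W$ be a matrix with $|W|^2\le e^S$, $S\ge1$. Suppose that for every $T$ with $\|T\|_\vee\le1$ there is $0\preceq G_T\preceq I$ such that
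\[
3-T(x)=(Wv(x))^TG_TWv(x)\quad\text{for all }|x|=1 .
\]
Then $S\ge cN/\log^3N$.
\end{proposition}

\begin{proof}
A standard Gaussian tensor satisfies $\E\|Z\|_\vee\le C\sqrt N$. By Gaussian concentration we can fix $\lambda=\lambda_0\sqrt N$, with $\lambda_0$ absolute, such that
\[
E_x(T):=(3-T(x)/\lambda)\mathbf 1_{\|T\|_\vee>\lambda}
\quad\text{satisfies}\quad P_{14}(E_x^2)(0)\le e^{-2N}
\]
for all unit $x$. Let $\theta:=4\lambda$ and $D:=\lfloor c_0N\rfloor$, with $c_0>0$ small in terms of $\lambda_0$. Let $\partial_x$ be the derivative in the unit direction $x^{\otimes3}$. With $x$ uniform on the sphere, define
\[
\Lambda(G):=\E\sum_{j\le D}\frac{\theta^j}{j!}(Wv(x))^T\,\partial_x^jG(0)\,Wv(x).
\]
It suffices to check the three hypotheses of Proposition \ref{prop:heat}.

If $x'$ is an independent copy of $x$, every tensor $H$ of order $3j$ satisfies
\[
\E\langle H,x^{\otimes3j}\rangle^2\le|H|^2\,|\E x^{\otimes6j}|=|H|^2\big(\E\langle x,x'\rangle^{6j}\big)^{1/2}\le|H|^2(3j/N)^{3j/2}.
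\]
For $U\in\mathcal U_1$ put $U_j:=\theta^j\partial_x^jU(0)Wv(x)/j!$. Apply the last bound to each entry of $\partial_x^jU(0)W$, and use $|\nabla^jU(0)W|^2\le j!\,e^S$. For $j\le D$ and small $c_0$ this gives
\[
\E|U_j|^2\le e^S\frac{\theta^{2j}}{j!}(3j/N)^{3j/2}\le e^S\big(16e\lambda_0^2\sqrt{27c_0}\big)^j\le e^S16^{-j}.
\]
Taking $U=P_1G$ proves (i). Hypothesis (ii) follows from
\[
\Lambda(\langle U\rangle)=\E\sum_{i+j\le D}U_i^TU_j\ge\E\Big|\sum_{j\le D}U_j\Big|^2-e^S\sum_{l>D}(l+1)4^{-l}\ge-e^S2^{-D}.
\]
For (iii), choose $G_T$ of least Frobenius norm, which is a Borel function of $T$. Let $G(T):=G_{T/\lambda}$ if $\|T\|_\vee\le\lambda$, and $G(T):=0$ otherwise. Then $(Wv(x))^TG(T)Wv(x)=3-T(x)/\lambda-E_x(T)$. The affine part contributes $3-\theta/\lambda=-1$ to $\Lambda(P_{14}G)$. By \eqref{eq:parseval}, $|\partial_x^jP_{14}E_x(0)|\le\sqrt{j!}\,e^{-N}$. So the contribution of $E_x$ has modulus at most $e^{-N}(D+1)(e\theta^2/D)^{D/2}$, which is below $1/2$ for small $c_0$ and large $N$.
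\end{proof}

\begin{proposition}\label{prop:gadget}
There are $c_*>0$ and $N_0$ with the following property. If $N\ge N_0$, $0<R\le1$ and $rR\le c_*N/\log^9N$, then there is $T$ with $\|T\|_\vee\le1$ such that, for
\[
g(t,x):=\frac2R(1-t)^2+\frac R2|x|^2-T(x),
\]
the polynomial $g+R^3/2$ does not agree on the unit sphere of $\R^{1+N}$ with any SOS of degree at most $2r$.
\end{proposition}

\begin{proof}
Suppose the contrary. For each $T$ there is then a vector of polynomials of degree at most $r$ whose squared norm on the sphere is $R^{-3}g+1/2$. Let $F(\theta,x)$ be its value at $(\cos\theta,x\sin\theta)$, where $|x|=1$. For real $\theta$ we have $|F|\le1+\theta^2/R^2$. The function $e^{\ii r\theta}F/(1-\ii\theta/R)^2$ is bounded and holomorphic in the upper half-plane. By the maximum principle and conjugation,
\[
|F(\theta,x)|\le(1+|\theta|/R)^2e^{r|\theta|}\qquad(\theta\in\mathbb C).
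\]
Let $0<\varepsilon\le1/2$ and $b:=8\varepsilon^{-8}e^{rR/\varepsilon^4}$. The coefficient of $\theta^j$ in $F$ is a polynomial in $x$ of degree at most $j$. Cauchy's estimates on $|\theta|=R/\varepsilon^4$ show that $F(R,\cdot)$ is uniformly within $b\varepsilon^{4j}$ of a polynomial of degree less than $j$. Therefore
\[
F(R,x)=\sum_{j\le r}F_jY_j(x),\qquad|F_j|\le b\varepsilon^{4j},
\]
where $Y_j$ lists $d_j$ spherical harmonics of degree $j$ forming an orthonormal basis for the uniform probability measure. Recall that $|Y_j(x)|^2=d_j$. Also $\Omega:=\sum_{j\le r}\varepsilon^{2j}d_j\le(1-\varepsilon^2)^{-N}$. Put
\[
v:=\Omega^{-1/2}(\varepsilon^jY_j)_{j\le r},\qquad W:=2b\,\Omega^{1/2}\,\mathrm{diag}(\varepsilon^jI_{d_j})_{j\le r}.
\]
These do not depend on $T$, and $|v|=1$. We have $F(R,x)=\Phi Wv(x)$, where $\Phi$ has blocks $\varepsilon^{-2j}F_j/(2b)$, so $|\Phi|^2\le4/15$.

Let $\kappa:=(R/\sin R)^3\le2$. By the definition of $g$, $\kappa|F(R,x)|^2=\kappa'-T(x)$ with $0\le\kappa'\le3\kappa/2\le3$. The first coordinate of $Wv$ is the constant $2b$. Hence Proposition \ref{prop:cubic} applies, with $G_T$ obtained by adding $(3-\kappa')/(2b)^2$ to the first diagonal entry of $\kappa\Phi^T\Phi$. Since $|W|^2=4b^2\Omega^2$, it yields
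\[
cN/\log^3N\le C+16\log(1/\varepsilon)+2rR/\varepsilon^4+4\varepsilon^2N .
\]
Take $\varepsilon^2=c/(8\log^3N)$. For large $N$ the inequality fails if $rR\le\varepsilon^6N$, so $c_*=(c/8)^3$ works.
\end{proof}

\subsection{Hard Sobolev POPs}

\begin{theorem}\label{thm:lower}
Let $\beta:=\min\{3\alpha,\,12\alpha/(3\alpha+1)\}$.
\begin{enumerate}
\item[(a)] For every $r\ge3$ there is a harmonic cubic polynomial with $[p]_{s,2}\le1$ such that $p^*_\rho-\out\ge cr^{-3}$ for all $\rho\ge C$.
\item[(b)] There is a cubic polynomial with $\|p\|_{s,2}<\infty$ and $p^*=p^*_\rho=0$ for all $\rho$ such that, for every $r\ge3$ and all sufficiently large $\rho$,
\[
p^*-\out\ge c\,(r\log^9r)^{-\beta}.
\]
\end{enumerate}
Consequently, for every $q\ge2$, Theorem \ref{thm:upper} is sharp up to a constant if $\alpha>1$, and up to a power of $\log r$ if $\alpha\le1$.
\end{theorem}

\begin{proof}
The uniform measure on the ball is strictly feasible for the relaxation. By semidefinite duality, $\out\ge-\kappa$ implies that the truncation of $p+\kappa$ lies in $Q_{r,\rho}$. After setting any variables to zero, it then agrees with an SOS of degree at most $2r$ on the unit sphere of the remaining ones. We also use that on the unit ball $1-u_1\ge\frac12\sum_{j\ge2}u_j^2$, and that
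\begin{equation}\label{eq:amgm}
\tfrac12|x|^4+\tfrac12R^2|x|^2-R\,T(x)\ge0\qquad\text{if }\|T\|_\vee\le1 .
\end{equation}

(a) Apply Proposition \ref{prop:gadget} with $N=N_0$ and $R=c/r$. Take $t=u_1$ and $x=(u_2,\dots,u_{N+1})$. By \eqref{eq:amgm}, $g\ge0$ on $B$, while its relaxation has value below $-R^3/2$. Since $[g]_{s,2}\le C$, a constant multiple of $g$ works.

(b) Let $N$ run over large powers of two, and put $x_N:=(u_j)_{N<j\le2N}$. Let $R_N:=N^{-3\alpha}$ if $\alpha>1$, and $R_N:=1$ otherwise. Let $T_N$ and $g_N$ be given by Proposition \ref{prop:gadget} for $R_N$ and $r_N:=\lfloor c_*N/(R_N\log^9N)\rfloor$. Define
\[
p:=\begin{cases}
2(1-u_1)^2+\sum_NN^{-3\alpha}\big(\tfrac12R_N|x_N|^2-T_N(x_N)\big),&\alpha>1,\\[3pt]
\sum_NN^{-3\alpha}\big(|x_N|^2-T_N(x_N)\big),&\alpha\le1 .
\end{cases}
\]
The blocks are orthogonal in $H^s(\T^n)$ and $|x_N|\le CN^\alpha\|x_N\|_{s,2}$. By polarization, $\|p\|_{s,2}\le C$. In both cases $p\ge0$ on $B$, using \eqref{eq:amgm} in the first, and $p$ vanishes at $u=(1,0,0,\dots)$.

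Given $r$, take the least $N$ with $r_N\ge r$. Then $N/R_N\le Cr\log^9r$. Let $(2\rho+1)^n\ge2N$, and set all variables except $t=u_1$ and $x_N$ to zero.

If $\alpha>1$, then $p$ restricts to $R_Ng_N$. So $\out<-R_N^4/2=-N^{-12\alpha}/2$, where $N^{1+3\alpha}\le Cr\log^9r$.

If $\alpha\le1$, then on the sphere $t^2+|x_N|^2=1$,
\[
g_N+\tfrac12=\big(|x_N|^2-T_N(x_N)+\tfrac14\big)+\big(2(1-t)^2+\tfrac12t^2-\tfrac14\big).
\]
The last bracket is a positive quadratic, hence SOS. So $\out<-N^{-3\alpha}/4$, where $N\le Cr\log^9r$.

The final assertion follows from $[p]_{s,q}\le[p]_{s,2}$ and from $\beta=3\alpha$ for $\alpha\le1$.
\end{proof}

\section{Conclusion}\label{sec:conclu}

Uniformly in the harmonic degree, and relative to the non-quadratic part of the objective, the outer hierarchy on a Sobolev ball converges with exponent exactly $3\min\{1,\alpha\}$. For $\alpha\le1$, a single cubic objective attains this exponent, and only logarithmic factors remain undetermined.

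For $\alpha>1$, the quadratic parts of the examples in Theorem \ref{thm:lower}(a) grow with $r$. For a fixed objective with $\|p\|_{s,q}<\infty$, our results place the worst exponent between $3$ and $12\alpha/(3\alpha+1)$, and we do not determine it. We have also not treated the range $\alpha\le1/2$, nor the inner hierarchy of \cite{hr}, whose rate depends on the choice of a reference measure.

\end{document}
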